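# Monotonicity in the Bandwidth for Integral Functionals of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which kernels the functional $\int\Phi(\widehat f_h)$ is nonincreasing in the bandwidth for every sample. We treat continuous nonlinear $\Phi$ and bounded non-negative kernels satisfying mild tail conditions. Convexity of $\Phi$ is necessary. If $\Phi$ is convex and the measure $\Phi''$ is not doubling, the kernels in question are exactly the self-decomposable ones. If $\Phi''$ is doubling, they include a smooth kernel with compact support. They are characterized by a nonincreasing Fourier modulus only when $\Phi$ is quadratic. We apply this to the submartingale property of $L_p$ deviations, and we measure sharply the failure of monotonicity for the uniform kernel.

**Keywords:** Kernel Density Estimators, Integral Functionals, Self-Decomposability, Doubling Measures, Submartingales.

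## 1 Introduction

Given a sample $X_1,\dots,X_n$ from a density $f$, write

$$\widehat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h=h^{-1}K(\cdot/h),\qquad f_h=f*K_h. \tag{1}$$

Mason (2003) obtained representations and limit theorems for the estimators $T(\widehat f_h)$ of functionals

$$T(f)=\int_{\mathbb R}\Phi(f(x))\,dx. \tag{2}$$

Standard examples are $T_2(f)=\int f^2$, the negative entropy $T_3(f)=\int f\log f$, and the excess mass $\int(f-c)_+$.

He points out that the earlier analysis of $T_3$ by Eggermont and LaRiccia (1999, 2001) relies on a submartingale structure special to the double exponential kernel. That kernel satisfies

$$K_\lambda=\lambda^{-2}K+(1-\lambda^{-2})K*K_\lambda,\qquad \lambda>1, \tag{3}$$

so enlarging the bandwidth amounts to a further convolution. By Jensen's inequality, $T(\widehat f_h)$ is then nonincreasing in $h$ for every sample and every convex $\Phi$. The same argument applies to any *self-decomposable* kernel, that is, any kernel such that

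$$\text{for each }\lambda>1,\quad K_\lambda=K*\sigma_\lambda\ \text{ for some probability measure }\sigma_\lambda. \tag{4}$$

The normal kernel is another example. Self-decomposable densities are infinitely divisible and hence have unbounded support (see Sato, 1999).

Suppose now that we care about only one functional. Does its monotonicity in the bandwidth force the structure (4), or can it be obtained more cheaply, perhaps with a compactly supported kernel?

The closest earlier results concern all criteria at once. In the comparison of location experiments, (4) is the condition under which larger noise is worse in every decision problem (see Stone, 1961; Lehmann, 1988). The separation step in our proof of Theorem 1 comes from that theory. Aishwarya et al. (2022) study the different problem of how entropies behave when the signal is contracted and the noise is held fixed.

In this note we answer the question for every continuous $\Phi$, under the kernel conditions below. For convex nonlinear $\Phi$, monotonicity forces (4) precisely when $\Phi''$ fails to be a doubling measure. In Section 3 we characterize the kernels that give the $L_p$ deviation of $\widehat f_h$ a submartingale structure. The last section treats the uniform kernel.

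Throughout, $\Phi$ is continuous on $[0,\infty)$, $\Phi(0)=0$, and $\omega_B$ is the modulus of continuity of $\Phi$ on $[0,B]$. We use (2) for non-negative functions of any mass. All kernels are assumed to satisfy

(K.i) $0\le K\le\kappa<\infty$;

(K.ii) $\int K=1$;

(K.iii) $\int\Psi<\infty$, where $\Psi(x)=\sup_{|y|\ge|x|}K(y)$;

(K.iv) $\int\omega_B(\Psi(x))\,dx<\infty$ for every $B>0$.

Condition (K.iv) ensures that $T(\widehat f_h)$ is finite. It is automatic if $K$ has compact support or $\Phi$ is Lipschitz on bounded sets. For convex $\Phi$ it follows from $\int|\Phi(\Psi)|<\infty$.

## 2 Monotone Kernels

Call $K$ *$\Phi$-monotone* if $h\mapsto T(\widehat f_h)$ is nonincreasing on $(0,\infty)$ for every $n$ and all values of $X_1,\dots,X_n$.

For convex $\Phi$, let $\Phi_1$ be the right derivative and let $m=\Phi''$ be the measure on $(0,\infty)$ given by $m(a,b]=\Phi_1(b)-\Phi_1(a)$. Let $A(\Phi)$ be the least $A\ge1$ such that

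$$A^{-1}m(u-t,u]\le m(u,u+t]\le A\,m(u-t,u],\qquad 0<t\le u/2, \tag{5}$$

and put $A(\Phi)=\infty$ if there is none. We call $m$ *doubling* if $A(\Phi)<\infty$. In that case $m$ has no atoms. Condition (5) is a local form of the quasisymmetry condition of Beurling and Ahlfors (1956) for $\Phi_1$.

**Theorem 1.** *If some kernel is $\Phi$-monotone, then $\Phi$ is convex. If $K$ is not self-decomposable, there is a constant $A_K<\infty$ such that $A(\Phi)\le A_K$ whenever $K$ is $\Phi$-monotone.*

**Theorem 2.** *For every $A<\infty$ there is a symmetric $C^\infty$ kernel with compact support which is $\Phi$-monotone for all convex $\Phi$ with $A(\Phi)\le A$.*

Let $\chi(\xi)=\int e^{i\xi x}K(x)\,dx$, and consider the condition

$$|\chi|\text{ is nonincreasing on }[0,\infty). \tag{6}$$

**Theorem 3.** *If $\Phi$ is convex and nonlinear, every $\Phi$-monotone kernel satisfies (6). The converse holds if $\Phi$ is a convex quadratic polynomial. The kernel*

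$$K^\circ(x)=\tfrac23(1-|x|)_+^2(2+|x|) \tag{7}$$

*satisfies (6), but it is $\Phi$-monotone only if $\Phi$ is a polynomial of degree at most two.*

**Corollary 1.** *Let $\Phi$ be nonlinear. Among the kernels satisfying (K.i)–(K.iv), let $\mathcal M$ be the $\Phi$-monotone ones, $\mathcal L$ the self-decomposable ones and $\mathcal F$ those satisfying (6).*

*(a) If $\Phi$ is not convex, then $\mathcal M$ is empty.*

*(b) If $\Phi$ is convex and $A(\Phi)=\infty$, then $\mathcal M=\mathcal L$.*

*(c) If $\Phi$ is convex but not quadratic and $A(\Phi)<\infty$, then $\mathcal L\subsetneq\mathcal M\subsetneq\mathcal F$.*

*(d) If $\Phi$ is convex and quadratic, then $\mathcal M=\mathcal F$.*

*In particular, $\mathcal M$ contains a compactly supported kernel if and only if $\Phi$ is convex and $A(\Phi)<\infty$.*

**Remark 1.** Neither smoothness nor strict convexity decides the matter. Case (b) includes $(u-c)_+$ and $(u-c)_+^2$ for $c>0$, and also $e^u-1$. Case (c) includes $u\log u$, $-u^p$ for $0<p<1$, and both $u^p$ and $|u-1|^p-1$ for $p>1$, $p\ne2$. We do not give an exact description of $\mathcal M$ in case (c).

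**Remark 2.** Since $A(u^p)\to\infty$ as $p\to\infty$, a kernel that makes $\int\widehat f_h^{\,p}$ monotone for an unbounded set of $p$ is self-decomposable. One compactly supported kernel serves any bounded range of $p>1$.

**Remark 3.** The uniform and Epanechnikov kernels violate (6), since their transforms have isolated zeros. They are therefore monotone for no nonlinear $\Phi$.

### 2.1 Proof of Theorem 1

We begin with a reduction used in all the proofs. Write $M[\cdot]$ for the mean of a periodic function.

**Lemma 1.** *The following are equivalent:*

*(a) $K$ is $\Phi$-monotone;*

*(b) $T(\mu*K_h)$ is nonincreasing in $h$ for every finite measure $\mu\ge0$ with compact support;*

*(c) $M[\Phi(q*K_h)]$ is nonincreasing in $h$ for every continuous periodic $q\ge0$.*

*In (b) it suffices to consider measures with a $C^\infty$ density.*

*Proof.* Let $\omega=\omega_B$, where $B$ bounds the functions involved. This function is nondecreasing, continuous and subadditive.

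Suppose that $\mu_j\to\mu$ weakly, with supports in a fixed compact set. Then $\mu_j*K_h\to\mu*K_h$ in $L_1$. Moreover $|\Phi(\mu_j*K_h)(y)|\le C\omega(\Psi((|y|-C)_+/h))$, which is integrable. Hence $T(\mu_j*K_h)\to T(\mu*K_h)$. This proves the last assertion.

By a change of variables,

$$T(\widehat f_{\lambda h})=h\,T(\mu*K_\lambda),\qquad \mu=(nh)^{-1}\sum_i\delta_{X_i/h}.$$

As $n$, $h$ and the $X_i$ vary, these measures approximate every $\mu$ in (b). Thus (a) and (b) are equivalent.

Assume (b), and let $q$ have period $P$. Put $g=(q1_{[0,P)})*K_h$. Subadditivity gives

$$\Big|T\big((q1_{[0,NP)})*K_h\big)-NP\,M[\Phi(q*K_h)]\Big|\le2\sum_{k\in\mathbb Z}\min(|k|,N)\int_{kP}^{(k+1)P}\omega(g)=o(N),$$

and (c) follows.

Conversely, let $q_0\ge0$ be continuous with compact support, and let $q$ be its periodization with a large period $P$. Then

$$\big|P\,M[\Phi(q*K_h)]-T(q_0*K_h)\big|\le2\int_{|y|>P/2}\omega(q_0*K_h)\to0 .$$

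So (c) implies (b). □

Let $K$ be $\Phi$-monotone. Letting $h\to0$ and $h\to\infty$ in (c) gives $\Phi(M[q])\le M[\Phi(q)]$. Taking $q$ close to a two-valued step function shows that $\Phi$ is convex.

Now suppose that (4) fails for some $\lambda>1$. The set of all $K*\sigma$, with $\sigma$ a probability measure, is convex. It is closed in $L_1$, because convergence of $K*\sigma_j$ forces tightness of $\sigma_j$. By the Hahn–Banach theorem there is a bounded $\phi$ with

$$\phi*K_\lambda(0)>\sup_x\phi*K(x).$$

This strict inequality survives the following operations, performed in order: adding a constant to make $\phi\ge0$, truncating to a long interval, mollifying slightly, and periodizing with a long period. After subtracting a constant and multiplying by a positive one, we have a continuous periodic $\phi$ and an integer $k\ge2$, both depending only on $K$, such that

$$|\phi|\le1,\qquad\phi*K\le0,\qquad \phi*K_\lambda\ge2/k\ \text{ on at least a fraction }1/k\text{ of each period}.$$

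Fix $0<t\le u$ and put $H(v)=\Phi(v)-\Phi(u)-\Phi_1(u)(v-u)\ge0$. Convolution preserves means, so Lemma 1(c) with $q=u\pm t\phi$ gives

$$k^{-1}H(u\pm2t/k)\le M[H(q*K_\lambda)]\le M[H(q*K)]\le H(u\mp t).$$

Now $H(v)$ is the integral of $|v-w|\,m(dw)$ over $(u,v]$ if $v>u$, and over $(v,u]$ if $v<u$. Therefore

$$m(u,u+t/k]\le k^2m(u-t,u],\qquad m(u-t/k,u]\le k^2m(u,u+t]. \tag{8}$$

Thus sliding a window of length $t$ through a distance $t/k$ multiplies its mass by at most $1+k^2$. When $t\le u/2$ we may do this $k$ times in either direction between $(u-t,u]$ and $(u,u+t]$. This yields (5) with $A_K=(1+k^2)^k$. □

### 2.2 Proof of Theorem 2

We shall cut off the one-sided exponential kernel at a distant point $R$. The entire range of values of the estimator must then be controlled, since a heavy cluster of observations is still felt at distance $R$. We split $\Phi$ into dyadic levels and show that any substantial loss at one level is paid for by a gain at a higher level.

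*Reductions.* It suffices to find one compactly supported kernel $K$ of bounded variation with the required monotonicity. Indeed, by Lemma 1(b), monotonicity is preserved under reflection and dilation. It is also preserved under convolution, as one sees by enlarging the bandwidth of one factor at a time.

Let $L=K*K(-\cdot)$. The infinite convolution $L_{1/2}*L_{1/4}*\cdots$ is symmetric and compactly supported. It is $C^\infty$ because $\chi(\xi)=O(1/|\xi|)$. It is monotone because it is the $L_1$ limit of uniformly bounded monotone kernels with uniformly bounded supports.

The normalization (K.ii) plays no role in Lemma 1(b), and we ignore it. Replacing $\Phi$ by $\Phi(\cdot+\varepsilon)-\Phi(\varepsilon)$ does not increase $A(\Phi)$, and we may let $\varepsilon\to0$ at the end. So we assume that $\Phi\in C^1[0,\infty)$, and hence that $m$ is finite on bounded sets. Below, $C$ denotes constants depending only on $A$.

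*The kernel.* Fix a $C^\infty$ probability density $\rho$ supported in $[0,1]$. For large $R$ and $x\ge0$ put

$$K(x)=e^{-x}\int_{x-R}^\infty\rho,\qquad r(x)=e^{-x}\rho(x-R),\qquad J(x)=-xK'(x),\qquad E(x)=e^{-x},$$

and let all four functions vanish for $x<0$. Then $K'=-K-r$ on $(0,\infty)$, $J\ge0$, and

$$K(x)=e^{-x}\quad(0\le x\le R),\qquad K(x+t)\le e^{-t}K(x)\quad(x,t\ge0). \tag{9}$$

Denoting Laplace transforms by a tilde, we have $\widetilde K(p)=(1-\widetilde r(p))/(1+p)$. Since $J=K-(xK)'$,

$$\frac{\widetilde J(p)}{\widetilde K(p)}=1+\frac{p\widetilde K'(p)}{\widetilde K(p)}=\frac1{1+p}-\frac{p\,\widetilde r\,'(p)}{1-\widetilde r(p)} .$$

Hence $J=\nu*K$, where $\nu=E+\nu_1$ and $\nu_1=(xr)'*\sum_{j\ge0}r^{*j}$. We have $\int e^{x/4}r\le e^{-3R/4}$ and $\sup e^{x/4}|(xr)'|=O(Re^{-3R/4})$. So for large $R$,

$$\int\nu=1,\qquad|\nu_1(z)|\le R^{-1}e^{-z/4}\quad(z\ge0),\qquad\|\nu\|_1\le2. \tag{10}$$

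Let $q\ge0$ be $C^\infty$ with compact support, and put $g=q*K$. The derivative of $q*K_h$ at $h=1$ is $q*(J-K)=\nu*g-g$. By Lemma 1 and rescaling, it is enough to prove that

$$D:=\int(g-\nu*g)\,\Phi_1(g)\ge0. \tag{11}$$

*Decomposition into levels.* Let $s$ range over the numbers $2^j$, $j\in\mathbb Z$. Put

$$w_s(u)=m\big((s,2s]\cap(u,\infty)\big),\qquad g_s=\min(g,4s),\qquad\Delta_s=\nu*(g_s-g).$$

On the range of $g$, the function $\Phi_1$ differs by a constant from $-\sum_{s\le S}w_s$, for any large $S$. Also $\int(g-\nu*g)=0$, and $g=g_s$ wherever $w_s(g)>0$. Therefore

$$D=\int_0^\infty\nu(z)V(z)\,dz-\sum_s\int\Delta_s\,w_s(g), \tag{12}$$

where $V=\sum_sV_s$ and

$$V_s(z)=\int\big(g_s(y-z)-g_s(y)\big)w_s(g(y))\,dy .$$

The terms with $s\ge\max g$ vanish, and the remaining sums converge absolutely.

Write $[a,b]$ for the interval between $a$ and $b$, in either order. With $W_s(u)=\int_0^uw_s$, subtract $\int[W_s(g_s(y-z))-W_s(g_s(y))]\,dy=0$ from $V_s(z)$. This gives

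$$V_s(z)=\int\beta_s\big(g(y-z),g(y)\big)\,dy,\qquad\beta_s(a,b)=\int_{(s,2s]\cap[a,b]}|\min(a,4s)-t|\,m(dt)\ge0. \tag{13}$$

The next lemma is a variant of the known fact that doubling makes Bregman distances into quasi-metrics (see Forzani and Maldonado, 2004).

**Lemma 2.** *We have $\int_0^\infty e^{-z/4}V(z)\,dz\le C\int_0^\infty e^{-z}V(z)\,dz$.*

*Proof.* Let $\Lambda(I)=\int_It\,m(dt)$. For intervals $I\subset I'\subset[u,4u]$ with $|I|\ge|I'|/8$, cutting $I'$ into 16 equal pieces and using (5) shows that

$$m(I')\le Cm(I),\qquad\Lambda(I')\le C\Lambda(I). \tag{14}$$

Put $\beta=\sum_s\beta_s$, $d=d(a,b)=|a-b|/\max(a,b)$ and $\delta(a,b)=d\,\Lambda[a,b]$, with $d(0,0)=0$. We claim that

$$C^{-1}\delta\le\beta\le6\delta.$$

The integrand in (13) lies between $\min(|a-t|,t)$ and $\min(|a-b|,3t)$. The latter is at most $6dt$. The former is at least $dt/5$ when $|t-a|\ge da/4$. By (14), the points of $[a,b]$ with $|t-a|<da/4$ have $\Lambda$-measure at most $C$ times that of the points with $da/4\le|t-a|\le da/2$. This proves the claim.

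Next we check that $\delta(a,c)\le C(\delta(a,b)+\delta(b,c))$. This is clear if $b\notin[a,c]$, since $\delta$ increases with the interval. Otherwise we may suppose by symmetry that $d(a,b)\ge d(b,c)$, so that $d(a,c)\le2d(a,b)$. If $d(b,c)\ge1/2$, the inequality holds with $C=2$. If $d(b,c)<1/2$, then $b^2/c\in[a,b]$, and (14) gives $\Lambda[b,c]\le C\Lambda[a,b]$, which again suffices.

It follows that $V(z_1+z_2)\le C(V(z_1)+V(z_2))$ for $z_1,z_2\ge0$. Averaging over $z_1\in[0,z]$ gives $V(z)\le C\int_0^1V$ for $1/2\le z\le1$. Repeated doubling of $z$ then gives $V(z)\le Cz^C\int_0^1V$ for $z\ge1$, and the lemma follows. □

**Lemma 3.** *For large $R$ and every $s$,*

$$\int\Delta_s^+w_s(g)\le\frac CR\int_0^\infty e^{-z/4}V_s(z)\,dz+\frac CR\int\Delta_{64s}^-\,w_{64s}(g). \tag{15}$$

*Proof.* Set

$$\Omega(y)=\int_0^\infty e^{-z/4}1\{g(y-z)\ge4s\}\,dz.$$

Since $\beta_s(a,b)\ge2s\,w_s(b)$ for $a\ge4s$, we have

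$$s\int\Omega\,w_s(g)\le\int_0^\infty e^{-z/4}V_s(z)\,dz. \tag{16}$$

Let $U$ be the open set of $y$ for which $\int_{y-1}^yq<30s$. Since $g(y)\ge e^{-1}\int_{y-1}^yq$, the function $w_s(g)$ vanishes outside $U$. Fix a component $(a,b)$ of $U$ and write

$$g=u+v,\qquad u=(q1_{(-\infty,a]})*K.$$

Summing over unit intervals gives $v\le30s/(1-e^{-1})\le48s$ on $(-\infty,b)$. If $a=-\infty$, then $g=v$, and (10) gives $\Delta_s\le48s\,\Omega/R$ on the component.

Now let $a$ be finite, so that $\int_{a-1}^aq=30s$. On $[a,\infty)$ the function $u$ is continuous and decreases to zero, and $u(a+1)\ge30e^{-2}s>4s$. Choose $\tau>a+1$ with $u(\tau)=4s$. Then $g\ge4s$ on $[a,\tau]$, so only points $y=\tau+t\in(\tau,b)$ matter. At these points,

$$u(y)\le4se^{-t},\qquad g(y)\le52s,\qquad\Omega(y)\ge\tfrac12e^{-t/4}. \tag{17}$$

Put $\bar u(x)=4s\min(1,e^{\tau-x})$. On $(-\infty,b)$ we have

$$g_s-v\le\bar u,\qquad|g_s-v|\le\bar u+48s\,1\{g\ge4s\}.$$

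Also $E*\bar u(y)=4s(1+t)e^{-t}$. Writing $\Delta_s=\nu*(g_s-v)-\nu*u$ and using (10) and (17), we obtain

$$\Delta_s(y)\le4s(1+t)e^{-t}-\int_{-\infty}^aq(x)J(y-x)\,dx+\frac CRs\,\Omega(y).$$

Let

$$\theta=\int_{x\le a,\ x<\tau-R/2}q(x)K(\tau-x)\,dx$$

be the part of $u(\tau)=4s$ that comes from distant points. The other points $x\le a$ satisfy $1\le\tau-x\le R/2$. For such $x$ and for $t\le R/2$, (9) gives

$$J(y-x)\ge(1+t)e^{-t}K(\tau-x).$$

For $t>R/2$ we use instead $J\ge0$ and $(1+t)e^{-t}\le Ce^{-t/4}/R$. In either case,

$$\Delta_s(y)\le\theta(1+t)e^{-t}+\frac CRs\,\Omega(y). \tag{18}$$

If $\theta\le4096s/R$, then by (17) the first term in (18) can be absorbed into the second.

Suppose that $\theta>4096s/R$, and put $\ell=\min(1,b-\tau)$. The integral of the first term in (18) over $(\tau,b)$ is at most $2\ell\theta$. On the other hand, $\nu*g=q*J$. Keeping only the points $x$ that define $\theta$, and using (9), we get

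$$\int_\tau^{\tau+\ell}\nu*g\ge\frac R2(1-e^{-\ell})\theta\ge\frac{R\ell\theta}4 .$$

By (10), $\nu*g_{64s}\le512s<R\theta/8$. Consequently

$$\int_\tau^b\Delta_{64s}^-\ge R\ell\theta/8.$$

By (14) and (17), on $(\tau,b)$ we have

$$w_s(g)\le m(s,2s]\le Cm(64s,128s]=Cw_{64s}(g).$$

So the first term in (18) contributes at most $(C/R)\int_\tau^b\Delta^-_{64s}w_{64s}(g)$ to the left side of (15). Summing over the components of $U$ and applying (16) proves the lemma. □

Combining (10), (12) and Lemmas 2 and 3, we arrive at

$$D\ge\Big(1-\frac CR\Big)\Big(\int_0^\infty e^{-z}V(z)\,dz+\sum_s\int\Delta_s^-w_s(g)\Big).$$

Thus (11) holds once $R$ exceeds a constant depending only on $A$. □

### 2.3 Proofs of Theorem 3 and Corollary 1

Let $\Phi$ be convex and nonlinear, and choose $u>0$ in the support of $m$. The function $G(t)=M[\Phi(u+t\cos x)]$ is even and convex on $[-u,u]$, with a strict minimum at $0$. Hence it is strictly increasing on $[0,u]$. For $q(x)=u+u\cos x$ we have

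$$M[\Phi(q*K_h)]=G(u|\chi(h)|),$$

so Lemma 1(c) implies (6). For quadratic $\Phi$ the converse follows from Parseval's formula.

The kernel $K^\circ$, known in geostatistics as the spherical model, is the convolution of $2(1-x)1_{[0,1]}(x)$ with its reflection. Its transform satisfies, for $\xi>0$,

$$\chi(\xi)=\frac{4\{(1-\cos\xi)^2+(\xi-\sin\xi)^2\}}{\xi^4}>0,\qquad\chi'(\xi)=-\frac{16\{\xi\cos(\xi/2)-2\sin(\xi/2)\}^2}{\xi^5}.$$

Thus (6) holds. Let $\xi_0>0$ solve $\tan(\xi/2)=\xi/2$. Then $\chi'(\xi_0)=0$, while $\chi'(2\xi_0)\neq0$ by the double angle formula.

Suppose that $K^\circ$ is $\Phi$-monotone. By Theorem 1, $\Phi$ is convex and $\Phi_1$ is continuous on $(0,\infty)$. Apply Lemma 1(c) to

$$q(x)=u+a\cos\xi_0x+b\cos2\xi_0x,\qquad|a|+|b|<u,$$

and differentiate at $h=1$. We find

$$b\,\chi'(2\xi_0)\int_0^{2\pi}\Phi_1\big(u+a\chi(\xi_0)\cos x+b\chi(2\xi_0)\cos2x\big)\cos2x\,dx\le0 .$$

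Dividing by $b$ and letting $b\to0$ from both sides yields

$$\int_0^{2\pi}\Phi_1(u+t\cos x)\cos2x\,dx=0,\qquad|t|<u\chi(\xi_0).$$

Integrate this in $u$ against $\psi\in C_c^\infty(0,\infty)$ and expand in $t$. The result is

$$\frac{\pi t^2}4\int\Phi_1\psi''+O(t^3)=0.$$

Hence $\Phi_1$ is affine, and Theorem 3 is proved.

For convex $\Phi$, Jensen's inequality and Lemma 1(c) give $\mathcal L\subset\mathcal M$. No kernel in $\mathcal L$ has compact support. Corollary 1 now follows from Theorems 1–3. □

## 3 The Submartingale Structure

Fix $1\le p<\infty$ and let $\Phi^{(p)}(u)=|u-1|^p-1$. For i.i.d. observations $X_1,X_2,\dots$ and positive constants $h_n$, put

$$S_n=n\|\widehat f_{h_n}-f_{h_n}\|_p,$$

where the estimator is based on $X_1,\dots,X_n$. We use the filtration generated by the observations. For a constant bandwidth, $S_n$ is always a submartingale. For a shrinking bandwidth we have the following criterion.

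**Theorem 4.** *Under (K.i)–(K.iii) the following are equivalent:*

*(a) $K$ is $\Phi^{(p)}$-monotone;*

*(b) $S_n$ is a submartingale for every density $f$ and every nonincreasing sequence $h_n$;*

*(c) $S_n$ is a submartingale for some bounded density $f$ and some sequence $h_n=n^{-\gamma}$, $0<\gamma<1$.*

*For $p=1$ these hold if and only if $K$ is self-decomposable, and for $p=2$ if and only if (6) holds. For every $p>1$ they hold for some compactly supported $C^\infty$ kernel.*

**Remark 4.** Mason (2003) controls the remainder $R_n$ in his representation by a constant times $\|\widehat f_h-f_h\|_{1+\alpha}^{1+\alpha}$. The proof below shows that this quantity is nonincreasing in $h$ when $K$ is $\Phi^{(1+\alpha)}$-monotone. For such kernels, the bounds of his Theorem 1 and Corollary 1 at $h_n$ therefore hold, under the same assumptions, for $\sup_{h\ge h_n}|R_n|$.

### 3.1 Proof of Theorem 4

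By Lemma 1(c) and homogeneity, (a) is equivalent to the statement that

$$M[|\phi*K_h|^p]\text{ is nonincreasing in }h\text{ for every continuous periodic }\phi. \tag{19}$$

Assume (19). Letting the period tend to infinity, as in Lemma 1, shows that $\|\phi*K_h\|_p$ is nonincreasing for continuous $\phi$ with compact support. Truncation and mollification extend this to finite signed measures. With $\sigma_n=\sum_{i\le n}(\delta_{X_i}-f\,dx)$, Jensen's inequality gives

$$E(S_{n+1}\mid X_1,\dots,X_n)\ge\|\sigma_n*K_{h_{n+1}}\|_p\ge S_n .$$

Thus (a) implies (b), which clearly implies (c).

Assume (c). We use two standard facts. The first is Fejér's lemma: $\int\psi(x)\phi(x/h)\,dx\to M[\phi]\int\psi$ as $h\to0$, for integrable $\psi$ and continuous periodic $\phi$. The second is that

$$E\|\widehat f_h-E\widehat f_h\|_p\to0\quad\text{as }h\to0,\ nh\to\infty, \tag{20}$$

uniformly over sampling densities bounded by $3f$. For $p=1$, (20) follows from the pointwise bound $\min\{6f_h,(3\kappa f_h/(nh))^{1/2}\}$ and the convergence $f_h\to f$ in $L_1$. For $p\ge2$ it follows from Rosenthal's inequality, and for $1<p<2$ by interpolation.

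Take $\lambda>1$ and a continuous periodic $\phi$ with $|\phi|\le1/2$. Let $N=\lceil\lambda^{1/\gamma}n\rceil$ and $h=h_N$, so that $h_n/h\to\lambda$. Choose a function $\eta$ with values $\pm1$ and $\int\eta f=0$, and define the densities

$$f^{(n)}=c_nf\,\big(1+\eta\,\phi(\cdot/h)\big).$$

By Fejér's lemma, $c_n\to1$. The submartingale property and (20) imply that, almost surely,

$$\|\sigma_n*K_{h_n}\|_p\le E(S_N\mid X_1,\dots,X_n)\le\|\sigma_n*K_h\|_p+o(n),$$

with a non-random error term. The inequality between the outer terms remains almost surely true when $X_1,\dots,X_n$ are drawn from $f^{(n)}$, by absolute continuity. Taking expectations under that law and using (20) again, we get

$$\|(f^{(n)}-f)*K_{h_n}\|_p\le\|(f^{(n)}-f)*K_h\|_p+o(1).$$

By continuity of translations in $L_p$, the two convolutions differ by $o(1)$ in $L_p$ from $\eta f\cdot(\phi*K_\lambda)(\cdot/h)$ and $\eta f\cdot(\phi*K)(\cdot/h)$, respectively. Fejér's lemma now yields

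$$M[|\phi*K_\lambda|^p]\le M[|\phi*K|^p],$$

and (19) follows by rescaling $\phi$.

Finally, $A(\Phi^{(1)})=\infty$, while $A(\Phi^{(p)})<\infty$ for $p>1$, and $\Phi^{(2)}$ is quadratic. The remaining assertions follow from Corollary 1 and Theorem 2. □

## 4 Application to the Uniform Kernel

By Remark 3, every nonlinear functional can increase when the uniform kernel is widened. For convex $\Phi$ we can bound the increase sharply. In the case of $T_3$, Lemma 8 of Varjú (2019) gives $T_3(\widehat f_{\lambda h})\le T_3(\widehat f_h)+\log\lambda$ for $\lambda\ge1$.

**Theorem 5.** *Let $K=1_{[-1/2,1/2]}$ and let $\Phi$ be convex. Write $\lambda=k+\theta$, with $k\ge1$ an integer and $0\le\theta<1$. For every sample and every $h>0$,*

$$T(\widehat f_{\lambda h})\le(1-\theta)\,T\Big(\frac k\lambda\widehat f_h\Big)+\theta\,T\Big(\frac{k+1}\lambda\widehat f_h\Big). \tag{21}$$

*In particular, for all $h'\ge h$,*

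$$T_2(\widehat f_{h'})\le\tfrac98\,T_2(\widehat f_h),\qquad T_3(\widehat f_{h'})\le T_3(\widehat f_h)+\log2-1-\log\log2. \tag{22}$$

*The constants $9/8$ and $\log2-1-\log\log2=0.0596\ldots$ are best possible.*

*Proof.* Let $\mu=(n\lambda h)^{-1}\sum_i\delta_{X_i}$ and $G(t)=\int\Phi(\mu(x,x+t])\,dx$. For any two intervals $I$ and $I'$, convexity gives

$$\Phi(\mu(I))+\Phi(\mu(I'))\le\Phi(\mu(I\cup I'))+\Phi(\mu(I\cap I')).$$

Taking $I=(x,x+t]$ and $I'=I+\varepsilon$, with $0<\varepsilon<t$, and integrating in $x$ gives $2G(t)\le G(t+\varepsilon)+G(t-\varepsilon)$. Since $G$ is continuous, it is convex. Therefore

$$T(\widehat f_{\lambda h})=G(\lambda h)\le(1-\theta)G(kh)+\theta G((k+1)h).$$

Cutting $(x,x+jh]$ into $j$ equal pieces and using Jensen's inequality shows that $G(jh)\le T(j\widehat f_h/\lambda)$. This proves (21).

Let $W$ take the values $k/\lambda$ and $(k+1)/\lambda$ with probabilities $1-\theta$ and $\theta$, so that $EW=1$. By (21), $T_2$ is multiplied by at most

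$$EW^2=1+\frac{\theta(1-\theta)}{\lambda^2}\le1+\frac1{4k(k+1)},$$

whose largest value $9/8$ is attained at $\lambda=4/3$.

Similarly, $T_3$ increases by at most $E(W\log W)$. For $k\ge2$ this is at most $EW^2-1\le1/24$. For $k=1$ it equals $2(1-1/\lambda)\log2-\log\lambda$, which is maximal at $\lambda=2\log2$ and there equals the constant in (22).

For sharpness, take $X_i=i/n$ and $h=1/n$. Then $\widehat f_h$ is almost everywhere the indicator of an interval of length one, and $T(\widehat f_{\lambda h})\to E\Phi(W)$ as $n\to\infty$. □

## References

G. Aishwarya, I. Alam, D. Li, S. Myroshnychenko, and O. Zatarain-Vera. Entropic exercises around the Kneser–Poulsen conjecture. arXiv:2210.12842, 2022.

A. Beurling and L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Math.*, 96:125–142, 1956.

P.P.B. Eggermont and V.N. LaRiccia. Best asymptotic normality of the kernel density entropy estimator for smooth densities. *IEEE Trans. Inform. Theory*, 45:1321–1326, 1999.

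P.P.B. Eggermont and V.N. LaRiccia. *Maximum Penalized Likelihood Estimation: Volume I, Density Estimation*. Springer, New York, 2001.

L. Forzani and D. Maldonado. Properties of the solutions to the Monge–Ampère equation. *Nonlinear Anal.*, 57:815–829, 2004.

E.L. Lehmann. Comparing location experiments. *Ann. Statist.*, 16:521–533, 1988.

D.M. Mason. Representations for integral functionals of kernel density estimators. *Austrian J. Statist.*, 32:131–142, 2003.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, Cambridge, 1999.

M. Stone. Non-equivalent comparisons of experiments and their use for experiments involving location parameters. *Ann. Math. Statist.*, 32:326–332, 1961.

P.P. Varjú. Absolute continuity of Bernoulli convolutions for algebraic parameters. *J. Amer. Math. Soc.*, 32:351–397, 2019. arXiv:1602.00261.
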